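# Optimality of Linear Encoders in the Gaussian Double-Sided Information Bottleneck via Noise Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The double-sided information bottleneck asks for separate compressions of two views that keep as much mutual information as possible. For Gaussian views, the natural candidate is canonical correlation analysis (CCA) followed by additive noise. It has been open whether nonlinear encoders acting on many coordinates can do better. We prove that they cannot when both compression weights are at most $1/320$. This holds in every dimension, for every nondegenerate covariance and for every ratio of the weights. Apart from ties, every optimal encoder is equivalent to noisy CCA. As a consequence, we determine the entire rate region of every Gaussian pair whose canonical correlations are at most $1/8$. For a scalar source of any correlation, we determine it once both rates exceed $I(X;Y)+3$ nats. Some restriction on the weights is necessary.

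## 1 Introduction

Many representation learning methods encode two views $X$ and $Y$ separately and maximize the mutual information between the codes $U$ and $V$. Examples include two-view InfoMax (Becker & Hinton, 1992) and information-theoretic co-clustering (Dhillon et al., 2003). Limiting the rates $I(U;X)$ and $I(V;Y)$ gives the *symmetric*, or *double-sided*, information bottleneck (Friedman et al., 2001; Dikshtein et al., 2022).

Earlier results fall into three groups. The first concerns the one-sided bottleneck, where $V=Y$ (Tishby et al., 1999). For Gaussian views, it is solved by noisy linear projections (Chechik et al., 2005).

The second treats a single pair of scalars. Dikshtein et al. (2022) show that Gaussian channels are optimal for one Gaussian pair in the low-SNR regime, but not in general. Pichler (2026) addresses the corresponding binary conjectures. Such results do not bound encoders that process several coordinates jointly.

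The third allows arbitrary block length. This problem arises in distributed testing against independence (Han, 1987), pattern recognition (Westover & O'Sullivan, 2008) and biclustering (Pichler et al., 2016). The outer bounds in this line of work relax the Markov chain $U-X-Y-V$ and leave a gap to the inner bounds.

We work directly with an optimal pair of encoders in the full dimension and perturb it with Gaussian noise. This gives three results.

1. For all compression weights, noisy CCA is optimal for every Gaussian pair if and only if it is optimal for isotropic pairs with one *critical* correlation.
2. We prove optimality at the critical correlation whenever that correlation is at most $1/8$, however unequal the weights are.
3. In this range, we identify the optimal encoders and obtain exact rate regions.

Section 2 gives the background and Section 3 states the results. Section 4 relates them to other problems, and Section 5 discusses what remains open. The proofs are in Appendices A and B.

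## 2 Background

We first recall three standard tools, then define the problem and solve it over noisy coordinates.

### 2.1 Preliminaries

Logarithms are natural, $\|\cdot\|$ is the $L^2$ norm, and $\operatorname{mmse}(W\mid T)=\|W-\mathbb E[W\mid T]\|^2$. The letter $Z$ denotes fresh standard Gaussian noise.

**I-MMSE identity** (Guo et al., 2005). For a square-integrable vector $W$ and any $T$,
$$
I(W;\sqrt t\,W+Z\mid T)=\frac12\int_0^t\operatorname{mmse}(W\mid T,\sqrt s\,W+Z)\,ds .\tag{1}
$$
As $t\to0$, this equals $\frac t2\operatorname{mmse}(W\mid T)+o(t)$.

**Mehler's formula.** On standard Gaussian space, the operator $P_rf(x)=\mathbb Ef(rx+\sqrt{1-r^2}Z)$ multiplies the Hermite component of degree $j$ by $r^j$.

**Entropy contraction.** Let $X,Y$ be standard Gaussian vectors with $\mathbb EXY^\top=\rho\,\mathrm I$, and let $X-Y-V$ be a Markov chain. The logarithmic Sobolev inequality (Gross, 1975) gives
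$$
I(X;V)\le\rho^2I(Y;V).\tag{2}
$$

### 2.2 Double-sided information bottleneck

Any nondegenerate Gaussian pair can be whitened, rotated and, if necessary, padded with independent coordinates. We therefore assume
$$
X,Y\sim\mathcal N(0,\mathrm I_n),\qquad \mathbb EXY^\top=\operatorname{diag}(\boldsymbol\rho),\qquad \boldsymbol\rho\in[0,1)^n .
$$
*Encoders* are arbitrary channels with standard Borel outputs that form a Markov chain $U-X-Y-V$. For weights $\lambda_1,\lambda_2>0$, define
$$
F(U,V)=I(U;V)-\lambda_1I(U;X)-\lambda_2I(V;Y),\qquad \Phi(\boldsymbol\rho;\lambda)=\sup F(U,V).
$$
If $\lambda_1+\lambda_2\ge1$, data processing gives $\Phi=0$. Unless stated otherwise, we assume $\lambda_1+\lambda_2<1$.

*Noisy CCA* is the choice $U_i=\sqrt{a_i}X_i+\sqrt{1-a_i}Z_i$ and $V_i=\sqrt{b_i}Y_i+\sqrt{1-b_i}Z_i'$. Its best value is $\sum_i\varphi(\rho_i;\lambda)$, where
$$
\varphi(\rho;\lambda)=\max_{a,b\in[0,1)}\tfrac12\left[-\log(1-\rho^2ab)+\lambda_1\log(1-a)+\lambda_2\log(1-b)\right].\tag{3}
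$$
To describe the maximum, set
$$
\pi(z)=\frac{(z+\lambda_1)(z+\lambda_2)}{z(1+z)},\qquad
\psi(z)=\tfrac12\Big[\log(1+z)-\sum_{j=1}^2\lambda_j\log\Big(1+\frac z{\lambda_j}\Big)\Big].
$$
Let $z_-(\rho)\le z_+(\rho)$ be the positive roots of $\pi(z)=\rho^2$, when they exist.

**Lemma 2.1.** *The function $\psi$ has a unique positive zero $z_c$, which is smooth in $\lambda$. Put $\rho_c=\sqrt{\pi(z_c)}$.*

*For $\rho\le\rho_c$, we have $\varphi=0$. For $\rho>\rho_c$, we have $\varphi=\psi(z_+)>0$ and $\rho\,\partial_\rho\varphi=z_+$, and the maximum is attained at $a=z_+/(z_++\lambda_1)$, $b=z_+/(z_++\lambda_2)$. Moreover,*
$$
\frac{\partial\log\rho_c}{\partial\lambda_1}=\frac{\ell}{2z_c},\qquad \ell=\log\Big(1+\frac{z_c}{\lambda_1}\Big).\tag{4}
$$

We call $\rho_c$ the *critical correlation*. Noisy CCA discards the directions below it. By (3), $\rho_c$ is nondecreasing in each weight.

## 3 Optimality of linear encoders

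Our plan is to bound the derivatives of $\Phi$ and integrate them. The following lemma justifies this.

**Lemma 3.1.** *The supremum $\Phi$ is attained and is locally Lipschitz in $(\boldsymbol\rho,\lambda)$. For fixed channels, $I(U;V)$ is continuously differentiable in $\boldsymbol\rho$. Wherever $\Phi$ is differentiable along a smooth curve of parameters, its derivative equals that of $F(U,V)$ with any maximizer held fixed.*

### 3.1 Necessary conditions

Fix a maximizer $(U,V)$ and a coordinate $i$ with $\rho=\rho_i>0$. Write
$$
m_U=\mathbb E[X_i\mid U],\quad m_V=\mathbb E[Y_i\mid V],\quad a=\|m_U\|^2,\quad b=\|m_V\|^2,\quad z=z^{(i)}=\rho\,\partial_{\rho_i}I(U;V).
$$
We use three perturbations. The first adds noise to the input of an encoder. The second appends a noisy feature to its output. The third raises $\rho_i$ and then conditions on a noisy observation that brings it back down.

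**Lemma 3.2.** *We have $z\ge0$, and the following hold.*

*(a) For every $g\in L^2(U)$,*
$$
\lambda_1(\mathbb E\,gX_i)^2\le z\operatorname{mmse}(g\mid X).
$$

*(b) For every $h\in L^2(V)$,*
$$
(1-\lambda_1)\operatorname{mmse}\big(\mathbb E[h\mid X]\,\big|\,U\big)\le\lambda_1\operatorname{mmse}(h\mid X).
$$

*(c) For all real $x,y,s,s'$, with $0/0=0$,*
$$
\big((1-\lambda_1)a+z\big)x^2+\big((1-\lambda_2)b+z\big)y^2-\frac{2z}{\rho}xy\ \ge\ \frac{(sax+s'by)^2}{\|sm_U+s'm_V\|^2}.
$$

*Parts (a) and (b) also hold with the two sides exchanged.*

### 3.2 Reduction to the critical correlation

Parts (a) and (c) show that $z$ never exceeds its Gaussian value.

**Lemma 3.3.** *If $z>0$, then $a,b>0$ and the roots $z_\pm(\rho)$ exist. The numbers $z_1=z/a-\lambda_1$ and $z_2=z/b-\lambda_2$ satisfy*
$$
\max\{z,z_-\}\le z_j\le z_+,\qquad j=1,2.
$$

**Theorem 3.4 (Reduction).** *For all weights and all $\boldsymbol\rho\in[0,1)^n$,*
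$$
0\le\Phi(\boldsymbol\rho;\lambda)-\sum_{i=1}^n\varphi(\rho_i;\lambda)\le\Phi(\rho_c,\dots,\rho_c;\lambda).
$$

Thus the advantage of nonlinear encoders is largest when all correlations are critical.

### 3.3 Critical case

At the critical correlation, using a direction and discarding it are equally good. We therefore compare $\sum_iz^{(i)}$ with the rate that the encoder actually spends.

**Lemma 3.5.** *Suppose $\lambda_1\le\lambda_2$ and $\rho_1=\dots=\rho_n=\rho_c\le1/8$. Then every maximizer satisfies*
$$
I(U;X)\ge\frac{\ell}{2z_c}\sum_{i=1}^nz^{(i)} .
$$

The coefficient is exactly the slope in (4). Hence the critical value of $\Phi$ cannot grow as $\lambda_1$ increases from zero, where the problem is one-sided.

**Theorem 3.6 (Critical case).** *If $\rho_c\le1/8$, then $\Phi(\rho_c,\dots,\rho_c;\lambda)=0$ for every $n$.*

### 3.4 General case

**Theorem 3.7 (Optimality of noisy CCA).** *Suppose $\rho_c\le1/8$, which holds whenever $\lambda_1,\lambda_2\le1/320$. Then, for every $n$ and every $\boldsymbol\rho\in[0,1)^n$,*
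$$
\Phi(\boldsymbol\rho;\lambda)=\sum_{i=1}^n\varphi(\rho_i;\lambda).
$$
*If no $\rho_i$ equals $\rho_c$, every maximizer is equivalent to noisy CCA. That is, some function of $U$ is sufficient for $X$ and has the same joint law with $X$ as the retained coordinates of optimal noisy CCA. The same holds for $V$.*

Now let the encoders act on $N$ independent copies $(X^N,Y^N)$. For $R_1,R_2>0$, the boundary of the rate region is
$$
\Theta(R_1,R_2)=\sup\Big\{\tfrac1NI(U;V):\ N\ge1,\ I(U;X^N)\le NR_1,\ I(V;Y^N)\le NR_2\Big\}.
$$

**Corollary 3.8 (Rate regions).**

*(a) If $\max_i\rho_i\le1/8$, then for all $R_1,R_2>0$,*
$$
\Theta(R_1,R_2)=\inf_{\lambda_1,\lambda_2>0}\Big[\lambda_1R_1+\lambda_2R_2+\sum_i\varphi(\rho_i;\lambda)\Big].
$$
*The infimum is over all positive weights, and it is the value of noisy CCA with time sharing.*

*(b) If $n=1$, $0<\rho<1$ and $R_1,R_2\ge I(X;Y)+3$, then*
$$
\Theta(R_1,R_2)=-\tfrac12\log\big(1-\rho^2(1-e^{-2R_1})(1-e^{-2R_2})\big).
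$$

**Remark 3.9.** The hypothesis of Theorem 3.7 cannot be dropped. Take $n=1$, $\rho^2=1-\delta$ and $\lambda_1=\lambda_2=(1-\delta^{1/3})/2$. For small $\delta$, we have $\varphi=0<\Phi$.

## 4 Connection to other problems

**One-sided bottleneck.** In the solution of Chechik et al. (2005), a new direction enters at zero rate as the weight decreases. With two encoders, it enters with a jump. In the range of Theorem 3.7, an optimal encoder gives a retained direction at least $\ell/2$ nats. For equal weights, $\psi(z_c)=0$ implies $\ell/2>0.62$.

**Two-view InfoMax.** Let $f(X),g(Y)\in\mathbb R^d$ have coordinates of unit variance, and add independent Gaussian noise of variance $s^2$ to both. Each rate is at most $C=\frac d2\log(1+s^{-2})$. The InfoMax objective is therefore at most $\Theta(C,C)$ for every architecture.

**Testing, recognition and biclustering.** For finite alphabets, Pichler et al. (2016) show that $\Theta$ characterizes all three problems. For Gaussian sources, encoders with $e^{NR_1}$ and $e^{NR_2}$ values satisfy the constraints defining $\Theta$. Corollary 3.8 thus bounds the information shared by any two such clusterings, at every block length.

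## 5 Discussion

We have shown that noisy CCA solves the Gaussian double-sided bottleneck on a fixed set of weights, independent of the dimension and the covariance. The results have different ranges:

1. The necessary conditions and the reduction hold for all weights.
2. The bound $\rho_c\le1/8$ enters only through Lemma 3.5, where it limits the correlation carried by Hermite components of degree two and higher.
3. We do not determine $\Phi$ in general when $\rho_c>1/8$. By Remark 3.9, the answer there is sometimes non-Gaussian.

**Future work.** The constant $1/8$ is not optimized. By Theorem 3.4, finding the exact set of admissible weights requires only the isotropic critical problem.

## A Complete proofs

Three ideas below come from network information theory: Gaussian perturbation (Liu & Viswanath, 2007), arguing from the existence of a maximizer (Geng & Nair, 2014), and conditioning on an auxiliary observation (Gohari & Nair, 2022).

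**Proof of Lemma 2.1.** Direct calculation gives
$$
\pi(z)=1+\frac{\lambda_1\lambda_2}z-\frac{(1-\lambda_1)(1-\lambda_2)}{1+z},\qquad 2\psi'(z)=\frac{z\pi'(z)}{\pi(z)}.
$$
Since $\lambda_1+\lambda_2<1$, the function $\pi$ first decreases from $\infty$ and then increases to $1$. On the same intervals, $\psi$ decreases from $0$ and then increases to $\infty$. Hence $z_c$ is unique, is a simple zero, and lies on the increasing branch.

On the boundary $ab=0$, the maximum in (3) is zero. At an interior point, put $z=\rho^2ab/(1-\rho^2ab)$. Stationarity means $a=z/(z+\lambda_1)$ and $b=z/(z+\lambda_2)$. Then $\pi(z)=\rho^2$, and the value is $\psi(z)$. This gives the claims about $\varphi$.

At such a point, the objective has partial derivative $z$ in $\log\rho$ and $-\frac12\log(1+z/\lambda_1)$ in $\lambda_1$. Differentiating its identically zero value at $z_c$ gives (4). ∎

**Proof of Lemma 3.1.** Let $\gamma=\mathcal N(0,\mathrm I_n)$, and let $r(x,y)$ be the density of $(X,Y)$ with respect to $\gamma\otimes\gamma$.

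*Existence.* Replace $U$ and $V$ by the sufficient statistics $\mu=P_{X|U}$ and $\mu'=P_{Y|V}$. Their laws $\Pi,\Pi'$ range over the laws on probability measures with barycenter $\gamma$, a weakly compact set. The joint law is
$$
r(x,y)\,\Pi(d\mu)\mu(dx)\,\Pi'(d\mu')\mu'(dy).
$$
It is weakly continuous in $(\Pi,\Pi')$, since $r$ is continuous and integrable under the fixed marginal $\gamma\otimes\gamma$. The law $P_{UV}P_{X|U}P_{Y|V}$ is then weakly continuous as well. Each of $I(U;X)$, $I(V;Y)$ and
$$
I(X;Y)-I(U;V)=D\big(P_{UVXY}\,\|\,P_{UV}P_{X|U}P_{Y|V}\big)
$$
is thus a relative entropy between weakly continuous laws, and is lower semicontinuous. So $F$ is upper semicontinuous and attains its supremum.

*Differentiability.* Let $\mathbb E_0$ denote expectation with the same channels and independent $X,Y$. Then $I(U;V)=\mathbb E_0[\bar r\log\bar r]$, where $\bar r=\mathbb E_0[r\mid U,V]$.

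The score $s=\partial_{\rho_i}\log r$ is a quadratic polynomial. Locally in $\boldsymbol\rho$, the function $r(1+s^2)$ is dominated by a single $G\in L^{1+\delta}(\gamma\otimes\gamma)$ for some $\delta>0$. With $\bar G=\mathbb E_0[G\mid U,V]$, Cauchy–Schwarz gives $|\partial\bar r|^2\le\bar r\bar G$. Hence
$$
|\partial(\bar r\log\bar r)|\le\bar G+\bar r(1+\log\bar r)^2\le C(1+\bar G^{1+\delta}).
$$
By dominated convergence, $I(U;V)$ is $C^1$. Its gradient is locally bounded, uniformly over encoders.

Maximizers have rates at most $I(X;Y)/\lambda_j$, so $\Phi$ is locally Lipschitz. Finally, $F(U,V)\le\Phi$ at nearby parameters, with equality at the given ones. This proves the last claim. ∎

The next lemma is a Cramér–Rao bound along the Ornstein–Uhlenbeck flow.

**Lemma A.1.** *For $J\subseteq\{1,\dots,n\}$, form $X^u$ from $X$ by replacing $X_i$ with $\sqrt uX_i+\sqrt{1-u}Z_i$ for $i\in J$. Then $I(U;X^u)$ is locally absolutely continuous on $[0,1)$. Its derivative is $\frac12\sum_{i\in J}j_i(u)$, where $j_i\ge0$ and*
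$$
(\mathbb E\,gX_i)^2\le j_i(u)\operatorname{mmse}(g\mid X^u)\qquad\text{for all }g\in L^2(U).
$$

*Proof.* Apply (1) with $t=u/(1-u)$, both with and without conditioning on $U$. This gives the derivative, with $j_i=\|s_i\|^2$ and
$$
s_i=\frac{\mathbb E[X_i\mid U,X^u]-\sqrt uX^u_i}{1-u}.
$$
We have $\mathbb E[s_i\mid X^u]=0$ and $\mathbb E\,s_ig=\mathbb E\,gX_i$. Cauchy–Schwarz finishes the proof. ∎

**Proof of Lemma 3.2.** (a) Take $J=\{i\}$ and feed $X^u$ to the first encoder. Since $(X,X^u)$ is exchangeable, the new rate is $I(U;X^u)$. The new value of $I(U;V)$ is that of the original channels at correlation $\rho\sqrt u$. Optimality gives
$$
0\le\lambda_1\big[I(U;X)-I(U;X^u)\big]\le\tfrac z2(1-u)+o(1-u).
$$
Apply Lemma A.1 on $[u,1)$ and let $u\to1$. By Mehler's formula, $\operatorname{mmse}(g\mid X^u)\to\operatorname{mmse}(g\mid X)$, and the claim follows.

(b) Put $f=\mathbb E[h\mid X]$ and $v=\operatorname{mmse}(f\mid U)$. Append $O=\sqrt tf+Z$ to $U$. The rate grows by $I(f;O\mid U)$, and $I(U;V)$ grows by $I(f;O\mid U)-I(f;O\mid U,V)$. Optimality and (1) give
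$$
\|\mathbb E[f\mid U,V]-\mathbb E[f\mid U]\|^2\le\lambda_1v.
$$
By the Markov property, the variable inside the norm has inner product $v$ with $h-\mathbb E[h\mid U]$. The latter has squared norm $v+\operatorname{mmse}(h\mid X)$. Thus $v^2\le\lambda_1v\,(v+\operatorname{mmse}(h\mid X))$, which is the claim.

(c) Use the same channels on a source whose $i$th correlation is $\rho_t$. Let $W$ be the linear combination of $X_i,Y_i$ with $\mathbb EWX_i=x$ and $\mathbb EWY_i=y$. Put $O=\sqrt tW+Z$.

Given $O$, the pair $(X_i,Y_i)$ has variances $1-tx^2$ and $1-ty^2$ and covariance $\rho_t-txy$, up to terms of order $t^2$. By the implicit function theorem, we can choose
$$
\rho_t=\rho(1+\kappa t)+o(t),\qquad \kappa=\frac{xy}\rho-\frac{x^2+y^2}2,
$$
so that the conditional correlation is exactly $\rho$.

For each value of $O$, the source is then a coordinatewise affine image of the original source, and $U-X-Y-V$ is still a Markov chain. Hence the objective conditioned on $O$ is at most $\Phi$. By the chain rule,
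$$
I(U;V\mid O)=I(U;V)+I(U,V;O)-I(U;O)-I(V;O).
$$
Also $I(U;X\mid O)=I(U;X)-I(U;O)$, and similarly for $V$. Therefore
$$
z\kappa t+I(U,V;O)\le(1-\lambda_1)I(U;O)+(1-\lambda_2)I(V;O)+o(t).
$$

The law of $(U,X)$ does not depend on $t$. Moreover, $O$ is $\sqrt t\,xX_i$ plus Gaussian noise of variance $1+o(1)$, independent of $(U,X)$. So (1) gives $I(U;O)=\frac t2ax^2+o(t)$. Likewise, $I(V;O)=\frac t2by^2+o(t)$.

Put $h=sm_U+s'm_V$. Since $O$ is Gaussian, the maximum entropy bound gives
$$
I(U,V;O)\ge\tfrac12\operatorname{corr}(O,h)^2=\frac t2\,\frac{(sax+s'by)^2}{\|h\|^2}+o(t).
$$
Divide by $t/2$ and let $t\to0$. ∎

**Proof of Lemma 3.3.** Suppose $a=0$. Part (c) with $(s,s')=(0,1)$ and $x=y=1$ gives $2z-\lambda_2b-2z/\rho\ge0$, which is false. So $a>0$, and likewise $b>0$.

Put $\bar u=m_U/a$ and $\bar v=m_V/b$. Write
$$
\mathbb E[\bar u\mid X]=X_i+\zeta(X),\qquad\mathbb E[\bar v\mid Y]=Y_i+\nu(Y),
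$$
where $\zeta\perp X_i$ and $\nu\perp Y_i$. Then $\operatorname{mmse}(\bar u\mid X)=1/a-1-\|\zeta\|^2$. Part (a) and its mirror image give
$$
z_1-z\ge z\|\zeta\|^2,\qquad z_2-z\ge z\|\nu\|^2.\tag{5}
$$

Part (c) with $(s,s')=(1,0)$ says that $az_1x^2+b(1+z_2)y^2-2zxy/\rho\ge0$ for all $x,y$. Take the determinant, and then exchange the sides:
$$
\frac{z_2+\lambda_2}{1+z_2}\le\frac{\rho^2z_1}{z_1+\lambda_1},\qquad
\frac{z_1+\lambda_1}{1+z_1}\le\frac{\rho^2z_2}{z_2+\lambda_2}.
$$
Each of the four fractions is increasing in its variable. By symmetry, assume $z_1\le z_2$. The first inequality gives $\pi(z_2)\le\rho^2$, so $z_-\le z_2\le z_+$. It then gives
$$
\frac{\rho^2z_1}{z_1+\lambda_1}\ge\frac{z_-+\lambda_2}{1+z_-}=\frac{\rho^2z_-}{z_-+\lambda_1},
$$
so $z_1\ge z_-$. ∎

**Proof of Theorem 3.4.** Noisy CCA gives the lower bound. By Lemmas 2.1, 3.1 and 3.3, the difference $\Phi-\sum\varphi$ has derivative $(z-z_+)/\rho_i\le0$ at almost every $\rho_i>\rho_c$. It is locally Lipschitz, so it is nonincreasing on $[\rho_c,1)$.

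On $[0,\rho_c]$, the difference is nondecreasing in $\rho_i$. Indeed, $\varphi(\rho_i)=0$ there, and an encoder can simulate a smaller correlation by adding input noise, with no increase in rate. Now move the coordinates to $\rho_c$ one at a time. ∎

Lemma 3.5 is proved in Appendix B.

**Proof of Theorem 3.6.** By symmetry, assume $\lambda_1\le\lambda_2$. Fix $\lambda_2$ and set $E(\lambda_1)=\Phi(\rho_c,\dots,\rho_c;\lambda)\ge0$. Decreasing $\lambda_1$ preserves the hypotheses of Lemma 3.5. By that lemma, Lemma 3.1 and (4), for almost every $\lambda_1$ in this range,
$$
E'(\lambda_1)=\frac{\ell}{2z_c}\sum_iz^{(i)}-I(U;X)\le0.
$$

If $\rho^2>\lambda_2$, then (3) is positive for $a$ near $1$, small $b$ and all sufficiently small $\lambda_1$. Thus $\lim_{\lambda_1\to0}\rho_c^2\le\lambda_2$. Since $F\le I(X;V)-\lambda_2I(Y;V)$, inequality (2) gives
$$
E(\lambda_1)\le(1-\lambda_2/\rho_c^2)_+\,I(X;Y)\to0\qquad(\lambda_1\to0).
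$$
Since $E$ is locally Lipschitz, it follows that $E=0$. ∎

**Proof of Theorem 3.7.** The formula follows from Theorems 3.4 and 3.6. If $\lambda_1,\lambda_2\le1/320$, taking $a=b=0.7$ in (3) gives
$$
2\varphi(1/8;\lambda)\ge\frac{0.49}{64}+\frac{\log0.3}{160}>0,
$$
so $\rho_c<1/8$.

Now assume that no $\rho_i$ equals $\rho_c$, and let $(U,V)$ be a maximizer. Let $a_i$ be the optimal CCA parameters, with $a_i=0$ for $\rho_i<\rho_c$.

For $\rho_i>\rho_c$, Lemma 3.1 gives $z^{(i)}=z_+(\rho_i)$. Lemma 3.3 then forces $\|\mathbb E[X_i\mid U]\|^2=a_i$. Define $\hat m_i=\mathbb E[X_i\mid U]$ for these coordinates and $\hat m_i=0$ for the others. Then
$$
I(U;X)=-\tfrac12\sum_i\log(1-a_i)+\mathbb E\,D\big(P_{X|U}\,\|\,\mathcal N(\hat m,\operatorname{diag}(1-a_i))\big).
$$

The formula for $\Phi$ remains valid for smaller $\lambda_1$. Comparing one-sided derivatives in $\lambda_1$ gives $I(U;X)\le-\frac12\sum_i\log(1-a_i)$. Hence the divergence vanishes.

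So $\hat m$ is sufficient for $X$, and $X-\hat m$ is Gaussian and independent of $U$. Dividing characteristic functions gives $\hat m\sim\mathcal N(0,\operatorname{diag}(a_i))$. The required function of $U$ is $(\hat m_i/\sqrt{a_i})_{i:a_i>0}$. The argument for $V$ is the same. ∎

**Proof of Corollary 3.8.** The function $\Theta$ is bounded and nondecreasing, and it is concave by concatenation of blocks. Theorem 3.7 in dimension $nN$ shows that, when $\rho_c\le1/8$,
$$
\sup_{R_1,R_2}\big[\Theta(R_1,R_2)-\lambda_1R_1-\lambda_2R_2\big]=\sum_i\varphi(\rho_i;\lambda).\tag{6}
$$

(a) For all other positive weights, both sides of (6) are zero. This is clear if $\lambda_1+\lambda_2\ge1$. Otherwise, scale $\lambda$ down until $\rho_c=1/8$. There $\Phi=0$ at every block length, and $\Phi$ is nonincreasing in the weights. Concave duality now gives the claim.

(b) Put $a=1-e^{-2R_1}$, $b=1-e^{-2R_2}$ and $z=\rho^2ab/(1-\rho^2ab)$. Set $K_j=e^{2R_j}-1$ and $\lambda_j=z/K_j$, so that $(a,b)$ is stationary in (3). Since $1+z\le e^{2I(X;Y)}$, we have $K_j\ge e^6(1+z)-1\ge400(1+z)$. In particular, $\lambda_j<1/320$.

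The function $q(x)=\log(1+x)/x$ is decreasing, and $(1+z)q(z)\ge\max\{1,\log(1+z)\}$. Hence
$$
q(K_j)\le\frac{6+\log(1+z)}{400(1+z)}<\frac{q(z)}2.
$$
It follows that $2\psi(z)=z[q(z)-q(K_1)-q(K_2)]>0$. So $z=z_+$, and $(a,b)$ attains the maximum in (3). Now (6) gives the upper bound, and noisy CCA attains it. ∎

**Proof of Remark 3.9.** The signs of $X$ and $Y$ differ with probability $O(\sqrt\delta)$. Using them as codes gives
$$
F=\delta^{1/3}\log2-O\big(\sqrt\delta\log(1/\delta)\big)>0.
$$
Stationary points of (3) have $a=b$, and twice their value is $-\log(1-\rho^2a^2)+2\lambda_1\log(1-a)$. For $a\le1/2$, this is nonpositive because $-\log(1-a^2)\le-a\log(1-a)$. For $a>1/2$, we have $1-\rho^2a^2\ge\max\{\delta,\frac32(1-a)\}$. The expression is then at most $\delta^{1/3}\log(1/\delta)-2\lambda_1\log\frac32<0$. ∎

## B The rate inequality at the critical correlation

This appendix proves Lemma 3.5. Write $\rho=\rho_c$ and $p=\rho^2\le1/64$, so that $z_+=z_c$.

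The source is isotropic, so we may rotate $X$ and $Y$ together to make the covariance of $\mathbb E[Y\mid V]$ diagonal. This changes neither side of the claim. By Lemma A.1 with all coordinates noised, it suffices to show, for each $i$ with $z=z^{(i)}>0$, that
$$
\int_0^1j_i(u)\,du\ge\frac{z\ell}{z_c}.\tag{7}
$$

### Critical parameters

Put $K_j=z_c/\lambda_j$, $a_c=z_c/(z_c+\lambda_1)$ and $\sigma=z_c/(z_c+\lambda_2)$. The equation $\pi(z_c)=p$ gives
$$
z_c+\lambda_1=p\sigma(1+z_c)\le\frac\sigma{63},\qquad z_c+\lambda_2=pa_c(1+z_c).\tag{8}
$$

For $q(x)=\log(1+x)/x$, the midpoint and trapezoid rules give
$$
\frac2{2+x}\le q(x)\le1-\frac{x}{2(1+x)}.
$$
The equation $\psi(z_c)=0$ reads $q(K_1)+q(K_2)=q(z_c)$. Since $K_2\le K_1$, we get $q(K_2)\ge q(z_c)/2>q(3)$. Consequently,
$$
\sigma<\tfrac34,\qquad q(K_1)\ge\tfrac12(\sigma-z_c)\ge0.492\,\sigma.\tag{9}
$$

Evaluate the identity
$$
(x+\lambda_1)(x+\lambda_2)-px(1+x)=(1-p)(x-z_-)(x-z_c)
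$$
at $x=-\lambda_j$. By (8), $1-\lambda_j\ge(1-p)(1+z_c)$. Hence $z_-+\lambda_j\ge p\lambda_j(1+z_c)/(z_c+\lambda_j)$, and so
$$
z_-+\lambda_1\ge\lambda_1/\sigma,\qquad z_-+\lambda_2\ge p(1-\sigma).\tag{10}
$$

### Constraints on one coordinate

Use $z_1,z_2,\bar u,\bar v,\zeta,\nu$ from Lemma 3.3 and its proof. Set
$$
\Delta=z_c-z,\qquad d_j=z_j-z\in[0,\Delta],\qquad \bar d=\frac{d_1+d_2}2,\qquad\bar z=z+\bar d,
$$
$$
\alpha=\frac za=z_1+\lambda_1,\qquad A=\frac\alpha p,\qquad B=\frac z{pb}=\frac{z_2+\lambda_2}p,\qquad k=\rho\sqrt{AB}=\sqrt{\alpha B}.
$$
By Lemma 3.3, (8) and (10),
$$
A\le\sigma(1+z_c),\qquad1-\sigma\le B\le1+z_c.\tag{11}
$$

In the chosen basis, $\mathbb E\,\bar vY_l=0$ for $l\ne i$. Thus $\nu$ has only Hermite components of degree at least two. Define $e$ by $z\,\mathbb E[\bar u\bar v]=\rho(z+e)$. Then $e=z\langle\zeta,P_\rho\nu\rangle/\rho$, so Mehler's formula and (5) give
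$$
|e|\le\rho\sqrt{d_1d_2}\le\rho\bar d.\tag{12}
$$

Lemma 3.2(c) with $x=s=a^{-1/2}$ and $y=s'=b^{-1/2}$ gives
$$
(1+\bar z-k)\Big(1+\frac{z+e}k\Big)\ge1,
$$
with both factors positive. Rearranging,
$$
k^2\le z(1+\bar z)+k\bar d+e(1+\bar z-k).\tag{13}
$$

Next, put
$$
w=\frac{P_\rho\nu}\rho,\qquad f=\frac{\mathbb E[\bar v\mid X]}\rho=X_i+w(X),\qquad g_0=\mathbb E[f\mid U],
$$
$$
c=\mathbb E\,g_0X_i=\frac{z+e}\alpha,\qquad\xi=\frac{B-z}{1-\lambda_1}.
$$
Since $\operatorname{mmse}(\bar v/\rho\mid X)\le B/z-1$, Lemma 3.2(b) gives
$$
z\|f-g_0\|^2\le\lambda_1\xi.\tag{14}
$$
On the other hand, Lemma 3.2(a) and projection onto $X_i$ give
$$
\|f-g_0\|^2=\operatorname{mmse}(g_0\mid X)+\|f-\mathbb E[g_0\mid X]\|^2\ge\frac{\lambda_1c^2}z+(1-c)^2\ge\frac{\lambda_1}{z+\lambda_1}.
$$
Therefore
$$
\xi\ge\frac z{z+\lambda_1},\qquad\text{equivalently}\qquad k^2\ge z(1+z)+Bd_1.\tag{15}
$$
The derivation of (15) did not use the choice of basis, so also $k^2\ge z(1+z)+Ad_2$. Combining these with (12) and (13) gives
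$$
M:=\max\{Bd_1,Ad_2\}\le(z+k)\bar d+\rho(1+z_c)\sqrt{d_1d_2}.\tag{16}
$$

Finally, linear prediction of $\bar u$ from $X_i^u$ gives
$$
z\operatorname{mmse}(\bar u\mid X^u)\le\alpha-zu=\lambda_1+d_1+z(1-u).\tag{17}
$$

### Comparable weights: $\sigma\ge1/4$

By Lemma A.1 and (17), $\int_0^1j_i\ge-\log(1-z/\alpha)\ge z/\alpha$. This proves (7) if $\alpha\le z_c/\ell$, so assume $\alpha>z_c/\ell$.

By (9), $q(K_1)\ge0.123>q(28)$. Hence $\ell<\log29$ and $a_c/\ell=(1-e^{-\ell})/\ell>0.286$. Since $z_c\ge pa_c\sigma$, we get $A>0.286\,\sigma$. Together with (11) and $1/4\le\sigma<3/4$, this gives
$$
\sqrt{AB}>0.231,\qquad\tfrac1{16}\le A/B\le16,\qquad k\le0.11.
$$
By (15), $z\le k^2\le0.11k$. Substituting $d_1\le M/B$ and $d_2\le M/A$ into (16) yields
$$
M\le\rho M\left[1.11\,\frac{A+B}{2\sqrt{AB}}+\frac{1.016}{\sqrt{AB}}\right]\le\frac M8\,(2.36+4.40).
$$
Thus $M=0$, and so $d_1=0$. Then $\int_0^1j_i\ge\log(1+z/\lambda_1)$. Concavity on $[0,z_c]$ gives (7).

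### Unequal weights: $\sigma<1/4$

Here we improve the test function $\bar u$ by using $g_0$.

**Step 1: numerical bounds.** By (8) and (11),
$$
z,z_c,\lambda_1,\alpha\le\sigma/63,\qquad\sqrt\alpha,\sqrt{z_c}\le0.063,\qquad\tfrac34\le B\le1.004,\qquad k\le1.002\sqrt\alpha.
$$
So (16) gives $d_1\le0.091\bar d+0.168\sqrt{d_1d_2}$. If $d_1>\Delta/8$, then $d_2<8d_1$ and the right side is less than $0.9d_1$, which is impossible. Hence
$$
d_1\le\Delta/8,\qquad\bar d\le9\Delta/16.\tag{18}
$$

By the definitions and (13),
$$
(1-\lambda_1)\alpha(\xi-c)=k^2-z(1+z_1)-(1-\lambda_1)e\le(z+k)\bar d+|e|\Big(\alpha+\frac{d_2}2+k\Big).
$$
By (12), $|e|\le\rho\bar d$ and $|e|d_2/2\le\rho\sqrt{\alpha z_c}\,\bar d$. Since also $z\le\alpha$, the right side is at most $1.21\sqrt\alpha\,\bar d$. Thus
$$
\sqrt\alpha\,(\xi-c)\le0.7\Delta.\tag{19}
$$

Put $\eta=1-\xi$. The function $x\mapsto((x+\lambda_2)/p-x)/(1-\lambda_1)$ is increasing, and it equals $x/(x+\lambda_1)$ at $x=z_\pm$. Since $z\le z_2$ and $z_-\le z_2\le z_c$, it follows from (10) that
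$$
-\frac{\Delta}{1-\lambda_1}\le\eta\le\frac{\lambda_1}{z_-+\lambda_1}\le\sigma.
$$
If $\eta\ge0$, then (15) gives $(z+\lambda_1)\eta\le\lambda_1$, and so $\alpha\eta^2-\lambda_1\eta\le d_1\eta^2\le\sigma\Delta/32$. If $\eta<0$, then $-\lambda_1\eta\le\sigma\Delta/62$.

Since $1-c=\eta+(\xi-c)$, inequality (19) now gives
$$
\lambda_1\xi+\alpha(1-c)_+^2\le\lambda_1+\frac{\sigma\Delta}{32}+1.4\sqrt\alpha\,\sigma\Delta+0.49\Delta^2\le\lambda_1+0.13\,\sigma\Delta.\tag{20}
$$

**Step 2: the test function.** Let $\theta=1/\max\{1,c\}$ and $g=\theta g_0+(1-\theta c)\bar u$, so that $\mathbb E\,gX_i=1$. The variable $f-g_0$ is orthogonal to $L^2(U)$. By (14),
$$
z\|g-\theta f\|^2=z\theta^2\|f-g_0\|^2+\alpha(1-\theta c)^2\le\lambda_1\xi+\alpha(1-c)_+^2.
$$
Also $\mathbb E(g-\theta f)X_i=1-\theta$, so
$$
\|g-\theta w(X)\|^2=2\theta-\theta^2+\|g-\theta f\|^2\le1+\|g-\theta f\|^2.
$$

For $u\ge1/2$, put $w_u=P_{\rho/\sqrt u}\,\nu/\rho$. Then $\mathbb E[w_u(X^u)\mid U,X]=w(X)$. Let $\nu_l$ be the Hermite component of $\nu$ of degree $l$. Using $u^{-l}-1\le l2^l(1-u)$ and (5), we get
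$$
z\big(\|w_u\|^2-\|w\|^2\big)=z\sum_{l\ge2}p^{l-1}(u^{-l}-1)\|\nu_l\|^2\le8p(1-u)d_2.
$$
Predicting $g$ by $\sqrt uX_i^u+\theta w_u(X^u)$ gives
$$
\operatorname{mmse}(g\mid X^u)\le\|g-\theta w(X)\|^2+\theta^2\big(\|w_u\|^2-\|w\|^2\big)-u.
$$
Combining these bounds with (20), we obtain
$$
z\operatorname{mmse}(g\mid X^u)\le\lambda_1+0.13\,\sigma\Delta+(z+\Delta/4)(1-u).\tag{21}
$$
For $u<1/2$, inequalities (17) and (18) give (21) with $\bar u$ in place of $g$.

**Step 3: integration.** Put $H(u)=\lambda_1+z_c(1-u)$. The right side of (21) equals $H(u)+0.13\sigma\Delta-\frac34\Delta(1-u)$. Lemma A.1 and the tangent bound $1/(H+x)\ge1/H-x/H^2$ give
$$
\frac1z\int_0^1j_i(u)\,du\ge\frac\ell{z_c}+\Delta\Big(\frac34m-0.13\,\sigma\Big)\int_0^1\frac{du}{H^2},
$$
where
$$
m=\frac{\int_0^1(1-u)H^{-2}\,du}{\int_0^1H^{-2}\,du}=\Big(1+\frac1{K_1}\Big)q(K_1)-\frac1{K_1}.
$$
Since $q(K_1)\ge2/(2+K_1)$, we have $m\ge q(K_1)/2$, which is at least $0.246\,\sigma$ by (9). Hence $\frac34m>0.13\,\sigma$. This proves (7) and Lemma 3.5. ∎
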